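# WHAT DOES A POLICY-GRADIENT RISK CURVE IDENTIFY? A FREE LAW OF INERTIA FOR EXPONENTIAL MIXTURES AND RIGIDITY FOR REGULAR LIGHT TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy-gradient batch of size $n$ points the wrong way when a sum $S_n$ of i.i.d. directional gradients is negative. Recent work shows that finitely many conventional summaries of the gradient law do not identify this probability. We ask which laws share the whole risk curve $\mathbb P(S_n<0)$, $n\ge1$, and give a complete answer within two classes.

The first class consists of all two-sided mixtures of exponential laws, with no moment assumptions. Two such laws share a risk curve if and only if their mixing measures become equal after free multiplicative convolution, each with a suitable measure on $(0,\infty)$. The risk curve is therefore the complete invariant in a free-probability analogue of Sylvester's law of inertia.

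The second class consists of laws that take both signs, have positive mean and an everywhere finite moment-generating function, and are lattice or satisfy Cramér's condition. Within this class the risk curve determines the law up to scale. Under Cramér's condition, any infinite set of batch sizes suffices. The tail assumption cannot be weakened to the existence of an exponential moment. We construct laws with an exponential moment and arbitrarily large variance that have the mean and the exact risk curve of a given positive-mean Gaussian.

## 1 INTRODUCTION

Policy-gradient (PG) methods improve a stochastic policy by averaging gradient estimates over a batch of trajectories (Williams, 1992). The average may have a negative inner product with the true gradient. The probability of this event, viewed as a function of the batch size, is the *risk curve* of the estimator. It specifies which batch sizes attain each level of reliability.

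Anonymous (2027) posed finite-batch reliability as an identification problem. They showed that no fixed finitely generated menu of one-rollout descriptors identifies the risk. They also exhibited a sequential pair with matched second-order information and different risk exponents. These results show that particular summaries are too coarse. The exact requirement is the answer to a classification question: *when do two gradient laws have the same risk curve?* A descriptor identifies the curve precisely when it separates these equivalence classes.

Rescaling the gradient preserves the curve, and all continuous symmetric laws have constant risk $1/2$. Once the mean is positive and both signs occur, no further coincidence is apparent. Adding noise or reshaping a tail changes every convolution power of the law, and infinitely many probabilities would have to survive the change.

Nevertheless, there is an infinite-dimensional symmetry. Suppose the gradient is a standard exponential variable times an independent signed scale. Regard the law of the scale as the spectrum of a self-adjoint operator $a$, and replace $a$ by $b^{1/2}ab^{1/2}$, where $b$ is positive, invertible and freely independent of $a$. We prove that the risk is unchanged at every batch size. For batch size one, this is the conservation of the negative spectral mass, as in Sylvester's law of inertia. We also prove that this operation generates every coincidence of risk curves among exponential mixtures. For regular laws with superexponentially decaying tails, the symmetry disappears.

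**Contributions.**

1. We classify all two-sided exponential mixtures by their risk curves (Theorem 2). We also determine the closure of the set of curves they produce (Theorem 1).
2. We prove that the risk curve determines the law up to scale among light-tailed lattice or Cramér laws that have positive mean and take both signs (Theorem 3). Every sufficient descriptor on this class must encode the whole normalized law.
3. We show that one finite exponential moment does not suffice for this uniqueness, even when the curve is exactly Gaussian (Proposition 1).

## 2 RELATED WORK AND THE UNRESOLVED GAP

**Reliability of policy gradients.** Baselines are commonly designed to reduce variance (Greensmith et al., 2004), and safe batch sizes are derived from concentration bounds (Papini et al., 2017). Garg et al. (2021) document heavy-tailed gradients in practice. Anonymous (2027) construct special pairs that conventional descriptors fail to separate. Theorem 3 shows that, within its class, any two laws that are not rescalings differ in risk at infinitely many batch sizes.

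**Inverse problems for random walks.** The sequence $\mathbb P(S_n<0)$ is equivalent to the law of the first time the walk becomes negative (Feller, 1971, Chapter XII). Chaumont & Doney (2020) conjectured that a walk which can move upward is determined by the laws of $\max(S_n,0)$. They proved this in several cases, including under exponential moments, and Kwaśnicki (2020) proved it in general. Those theorems use a whole measure on a half-line for each $n$. We use only its total mass.

**Completely monotone jumps.** Following Rogers (1983), Kwaśnicki (2019) studied Lévy processes with completely monotone jumps. He introduced the *spine*, the curve on which the characteristic exponent is real, and expressed Wiener–Hopf factors as integrals along it. The curve in Appendix A is that spine, and formula (2) is a discrete-time counterpart of his formulas. We claim no priority for that method. Our subject is the inverse problem of which laws produce the same integrals.

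**Free multiplicative convolution.** Voculescu (1987) introduced the $S$-transform and proved its multiplicativity. Bercovici & Voculescu (1993) treated unbounded operators. Arizmendi et al. (2025) extended the transform and its multiplicativity to an arbitrary measure on the line times a measure on the half-line. Lemma 2 is a form of that identity, which we derive from the bounded case. The idea behind Lemma 3, that a widely spread measure tolerates analytic perturbations of its transform, is related to Bercovici & Voculescu (1995). We know of no earlier identification of random-walk sign probabilities as the complete invariant of free congruence.

## 3 METHODOLOGY AND THEORY

We define the risk curve, classify exponential mixtures, and then treat light tails. All proofs are in the appendix.

### 3.1 Problem formulation and the identification question

Fix a policy with gradient $g\ne0$ and an unbiased one-trajectory estimator $\widehat g$. Let $X=\langle\widehat g,g\rangle/\|g\|$, and let $S_n$ be the sum of $n$ independent copies of $X$. The strict wrong-direction risk is

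$$\mathcal R_n(X)=\mathbb P(S_n<0).\tag{1}$$

Every integrable law with positive mean arises this way. Take one Bernoulli-logit action $A$ at logit zero and the reward $2(2A-1)X$, with $X$ independent of $A$. The REINFORCE sample is then $X$. We use definition (1) for arbitrary real laws as well.

As in Anonymous (2027), a descriptor *identifies* a quantity on a class if equal descriptors imply equal values of that quantity.

**Definition 1 (Exponential mixtures).** Let $\mathcal P_*$ and $\mathcal P_+$ be the sets of probability measures on $\mathbb R\setminus\{0\}$ and $(0,\infty)$, respectively. For $\mu\in\mathcal P_*$, put $X_\mu=\mathsf E\,W$, where $W\sim\mu$ and $\mathsf E$ is an independent standard exponential variable.

By Bernstein's theorem, these are exactly the laws with a density $p$ such that $p(x)$ and $p(-x)$ are completely monotone on $(0,\infty)$. They include asymmetric Laplace laws, two-sided Lomax laws of every tail index, and two-sided gamma and Weibull laws of shape at most one.

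### 3.2 Which risk curves occur

**Theorem 1 (Risk profiles of exponential mixtures).**

*(a) For every $\mu\in\mathcal P_*$ there is a unique continuous $q_\mu:(0,1)\to[0,1]$ such that*

$$\mathcal R_n(X_\mu)=\int_0^1 nw^{n-1}q_\mu(w)\,dw,\qquad n\ge1.\tag{2}$$

*(b) Every real-analytic $q:(0,1)\to(0,1)$ equals $q_\mu$ for some $\mu\in\mathcal P_*$.*

*(c) Under termwise convergence, the closure of the set of these risk curves consists exactly of the sequences (2) with a measurable profile $0\le q\le1$.*

Formula (2) has a simple interpretation. Give each sample an independent uniform rank $w$, let it be negative with probability $q_\mu(w)$, and let the top-ranked sample decide the sign. This winner-takes-all rule has the same risk as averaging, at every batch size. The laws constructed in (b) need not be integrable.

### 3.3 A free law of inertia

For $\mu\in\mathcal P_*$ and $\nu\in\mathcal P_+$, take freely independent self-adjoint operators $a,b$ with laws $\mu,\nu$, affiliated with a finite von Neumann algebra. The *free multiplicative convolution* $\mu\boxtimes\nu$ is the law of $b^{1/2}ab^{1/2}$. It belongs to $\mathcal P_*$, since each factor is invertible as an affiliated operator. It is also the limiting spectral law of the same product for large, independently and uniformly rotated matrices.

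**Theorem 2 (Complete classification of exponential mixtures).** *For all $\mu,\mu'\in\mathcal P_*$,*

$$\boxed{\ \mathcal R_n(X_\mu)=\mathcal R_n(X_{\mu'})\ \text{ for all } n\quad\Longleftrightarrow\quad \mu\boxtimes\nu=\mu'\boxtimes\nu'\ \text{ for some }\nu,\nu'\in\mathcal P_+.\ }$$

*In particular, $X_\mu$ and $X_{\mu\boxtimes\nu}$ have the same risk curve for every $\nu\in\mathcal P_+$.*

The proof associates with $\mu$ a complex-valued function $T_\mu$ on $(0,1)$ that determines $\mu$. The risk curve records exactly the argument of $T_\mu$, while free multiplication changes only its modulus. For the converse, two functions with the same argument have a real-analytic ratio. We show that every positive real-analytic function is a ratio $T_{\nu'}/T_\nu$. The measures $\nu,\nu'$ built in that step may be heavy-tailed.

**Corollary 1 (Variance can change with no effect on risk).** *Let $\mu\in\mathcal P_*$ have bounded support and mean $m>0$.*

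*(a) For every $v\ge\operatorname{Var}X_\mu$, some exponential mixture has mean $m$, variance $v$, a finite exponential moment, and the risk curve of $X_\mu$.*

*(b) For every $K$, there are two distinct exponential mixtures with mean $m$, finite exponential moments and the risk curve of $X_\mu$ whose first $K$ moments agree.*

Thus an arbitrarily large variance reduction can leave the wrong-direction probability exactly unchanged at every batch size.

### 3.4 Rigidity under light tails

**Definition 2 (Regular light-tailed laws).** A variable $X$ belongs to $\mathcal L$ if:

- $\mathbb EX>0$ and $\mathbb P(X<0)>0$;
- $\mathbb Ee^{tX}<\infty$ for every real $t$;
- either $X$ is supported on a lattice $a+d\mathbb Z$, or it satisfies Cramér's condition $\limsup_{|y|\to\infty}|\mathbb Ee^{iyX}|<1$.

Cramér's condition holds whenever the law has an absolutely continuous component. The finite-menu witnesses and the rational sequential witnesses of Anonymous (2027) lie in $\mathcal L$.

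**Theorem 3 (The risk curve determines the law).** *Let $X,Y\in\mathcal L$.*

*(a) If $\mathcal R_n(X)=\mathcal R_n(Y)$ for all sufficiently large $n$, then $Y\overset d=cX$ for some $c>0$.*

*(b) Suppose both satisfy Cramér's condition and their laws are not rescalings of each other. Then $\mathcal R_n(X)-\mathcal R_n(Y)$ is eventually nonzero and of constant sign. Moreover, $|\mathcal R_n(X)/\mathcal R_n(Y)-1|\ge n^{-K}$ for some $K$ and all large $n$.*

The proof starts from the full expansion of Bahadur & Ranga Rao (1960). In a suitable coordinate, its coefficients determine the ratio of the two real solutions of $\mathbb Ee^{tX}=w$. Analytic continuation of that ratio then recovers the moment-generating function (MGF) up to scale.

**Corollary 2 (The minimal sufficient descriptor).** *On any subclass of $\mathcal L$, a descriptor identifies the risk curve if and only if it identifies the law of $X/\mathbb EX$. If every member satisfies Cramér's condition, the risk curve may be replaced by its restriction to any infinite set of batch sizes.*

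This follows from Theorem 3 and the scale invariance of (1). The hypotheses concern only the law of $X$. They place no further restriction on the horizon, the policy architecture, or a frozen state-dependent baseline.

## 4 EXACTLY SOLVABLE EXAMPLES

Within $\mathcal L$, only a Gaussian law has a Gaussian risk curve. Exponential tails are enough to destroy this conclusion. Write $\Phi$ for the standard normal distribution function.

**Proposition 1 (Non-Gaussian laws with exactly Gaussian risk).** *For every $m>0$ and real $k\ge1$, there is an exponential mixture $Y$ with $\mathbb Ee^{\lambda|Y|}<\infty$ for some $\lambda>0$ and*

$$\mathbb EY=m,\qquad \operatorname{Var}Y=1+2km^2,\qquad \mathcal R_n(Y)=\Phi(-m\sqrt n)\quad\text{for all }n.$$

For this law, the Gaussian plug-in rule overstates the required batch size by the factor $1+2km^2$, apart from rounding, at every target risk below $1/2$.

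| Law | Profile $q(w)$ | Risk |
|---|---|---|
| Asymmetric Laplace, $W=\pm1$, mean $m\in(0,1)$ | $\frac1\pi\arccos\min\Big\{1,\frac{m}{2\sqrt{w(1-w)}}\Big\}$ | Formula (2) |
| Laws of Proposition 1 | $\frac1\pi\arccos\min\Big\{1,\frac{m}{\sqrt{2\log(1/w)}}\Big\}$ | $\Phi(-m\sqrt n)$ |
| A law supplied by Theorem 1(b) | $1-w$ | $1/(n+1)$ |

Table 1: **Exact profiles.** The first row follows from Lemma 1 by solving $(1+mt)/(1-t^2)=w$.

## 5 CONCLUSION AND SCOPE

Among exponential mixtures, the risk curve identifies the mixing measure exactly up to the equivalence generated by free positive multiplication. Within $\mathcal L$, it identifies the law up to scale.

Both classifications compare laws inside the stated class. Theorem 3 does not cover nonlattice laws that fail Cramér's condition, such as laws with three atoms and incommensurable gaps. The results concern exact identification under fixed-policy i.i.d. sampling. They give no rate for recovering a law from estimated risks and make no claim about training dynamics.

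## A THE SPINE AND THE PROFILE IDENTITY

Let $\mathbb C^+$ be the open upper half-plane. For $\mu\in\mathcal P_*$ put

$$M(t)=M_\mu(t)=\int\frac{\mu(dx)}{1-tx},\qquad t\in\mathbb C^+ .$$

Then $M(iy)=\mathbb Ee^{iyX_\mu}$, and $M$ determines $\mu$ by Stieltjes inversion. On the closed upper half-plane, arguments are taken in $[0,\pi]$.

We use *boundary uniqueness* in the following form. A function that is holomorphic in a half-disc, continuous up to the diameter, and zero on a subinterval of the diameter vanishes identically. This follows by reflection.

**Lemma 1 (Spine).** *To each $\mu\in\mathcal P_*$ one can associate a continuous function $T=T_\mu:(0,1)\to\overline{\mathbb C^+}\setminus\{0\}$ with the following properties.*

*(a) The points of $\mathbb C^+$ at which $M$ is real are exactly the nonreal values $T(w)$, and $M(T(w))=w$ there.*

*(b) If $\arg T(w_0)>0$, then near $w_0$ the function $T$ is the continuous boundary value of a holomorphic right inverse of $M$, defined on an upper half-disc centered at $w_0$. If $\arg T(w_0)<\pi$, the same holds with a lower half-disc.*

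*(c) Formula (2) holds with $q_\mu=1-\pi^{-1}\arg T_\mu$.*

*(d) $T_\mu$ determines $\mu$. If $\mu_j\to\mu$ weakly in $\mathcal P_*$, then $T_{\mu_j}\to T_\mu$ pointwise.*

### A.1 Construction

For $t=re^{i\alpha}$ with $0<\alpha<\pi$,

$$\operatorname{Im}M(t)=r\sin\alpha\;Q(r,\alpha),\qquad Q(r,\alpha)=\int\frac{x\,\mu(dx)}{1+r^2x^2-2rx\cos\alpha}.$$

The integrand strictly decreases in $\alpha$ for either sign of $x$. Hence there is a unique $A(r)\in[0,\pi]$ such that $Q>0$ for $\alpha<A(r)$ and $Q<0$ for $\alpha>A(r)$. Continuity of $Q$ makes the sets $\{A>\alpha\}$ and $\{A<\alpha\}$ open, so $A$ is continuous.

Consider the circular arc from $ir$ to $re^{iA(r)}$. If $A(r)\ge\pi/2$, then $Q\ge0$ on its nonreal part, and therefore

$$\int_{x<0}\frac{|x|\,\mu(dx)}{|1-tx|^2}\le\int_{x>0}\frac{x\,\mu(dx)}{|1-tx|^2}\le\int\frac{|x|\,\mu(dx)}{1+r^2x^2}.$$

If $A(r)\le\pi/2$, the roles of the two half-lines are exchanged. In both cases, on the arc,

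$$|tM'(t)|\le e(r):=\int\frac{2r|x|}{1+r^2x^2}\,\mu(dx)\le1.\tag{3}$$

So $M$ has a limit $w(r)$ at the end of the arc, and $|w(r)-M(ir)|\le\frac\pi2e(r)$. By dominated convergence, $e(r)\to0$ as $r\to0$ and as $r\to\infty$. It follows that $w(0+)=1$ and $w(\infty)=0$.

Suppose $A(r_0)>0$. For a small open interval $J\ni r_0$ and $0<\alpha_0<\inf_JA$, the set

$$\Omega=\{re^{i\alpha}:r\in J,\ \alpha_0<\alpha<A(r)\}$$

is a Jordan domain. Discarding the part $x<0$ of $Q$ gives $0<\operatorname{Im}M(t)\le C\operatorname{Im}t$ on $\Omega$. Hence $\operatorname{Im}M$ tends to zero at every point of the boundary arc $\alpha=A(r)$, $r\in J$, including its real points.

Let $\chi:\mathbb C^+\to\Omega$ be conformal. By Carathéodory's theorem it extends to a homeomorphism of the closures, and we may arrange that the boundary arc corresponds to a real interval. By reflection, $M\circ\chi$ extends holomorphically across this interval. Its derivative there is strictly positive, because it is real on the interval and maps $\mathbb C^+$ into $\mathbb C^+$. Thus $w(r)$ is real, continuous and strictly monotone near $r_0$. If $A(r_0)<\pi$, the same argument applies on the side $\alpha>A(r)$, where $\operatorname{Im}M<0$.

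Consequently $r\mapsto w(r)$ is a decreasing homeomorphism of $(0,\infty)$ onto $(0,1)$. Define

$$T(w(r))=re^{iA(r)}.$$

This gives (a). The local inverse $\chi\circ(M\circ\chi)^{-1}$ gives (b).

### A.2 The risk formula

Let $\Pi$ be a primitive of $M(t)^n/t$ on $\mathbb C^+$. In each half-disc from (b),

$$\frac d{dw}\big[\Pi(T(w))-w^n\log T(w)\big]=-nw^{n-1}\log T(w).$$

The right side is continuous up to the diameter, so the integrated identity holds for the boundary values. The increment of $\operatorname{Im}\Pi$ along the spine from radius $\epsilon$ to radius $R$ is therefore

$$w(R)^nA(R)-w(\epsilon)^nA(\epsilon)+\int_{w(R)}^{w(\epsilon)}nw^{n-1}\arg T(w)\,dw.$$

By (3), its increment along the circular arc from $ir$ to the spine is $w(r)^n(A(r)-\pi/2)+O_n(e(r))$. Combining the spine with the two arcs gives

$$\lim_{\epsilon\to0,\,R\to\infty}\int_\epsilon^R\operatorname{Im}\big(M(iy)^n\big)\frac{dy}y=-\frac\pi2+\int_0^1nw^{n-1}\arg T(w)\,dw.$$

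Since $S_n$ has no atom at zero, the Gil-Pelaez inversion formula identifies the left side with $\pi(1/2-\mathcal R_n)$. This proves (c).

### A.3 Uniqueness and continuity

If $T_\mu=T_{\mu'}$, their extensions to a common half-disc agree by boundary uniqueness. Then $M_\mu=M_{\mu'}$ on the open image of that half-disc, so $\mu=\mu'$.

If $\mu_j\to\mu$, then $M_j\to M$ locally uniformly on $\mathbb C^+$. Considering the sign of $Q_j$ at fixed angles shows that $A_j(r_j)\to A(r)$ whenever $r_j\to r>0$. Bound (3) allows dominated convergence in

$$w_j(r)=M_j(ir)+\int_{\pi/2}^{A_j(r)}ire^{i\alpha}M_j'(re^{i\alpha})\,d\alpha,$$

so $w_j\to w$ pointwise. The inverses of these monotone homeomorphisms also converge pointwise. This proves (d). ∎

## B FREE MULTIPLICATION PRESERVES THE PROFILE

For $\nu\in\mathcal P_+$ we have $A\equiv\pi$, and $T_\nu$ is the inverse of $M_\nu$ on the negative axis, where $M_\nu'>0$. Hence

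$$s_\nu(w):=\frac w{w-1}T_\nu(w)$$

is positive and real-analytic on $(0,1)$.

**Lemma 2 (Product formula).** *For all $\mu\in\mathcal P_*$ and $\nu\in\mathcal P_+$, we have $T_{\mu\boxtimes\nu}=s_\nu T_\mu$ on $(0,1)$.*

*Proof.* We use the following theorem of Voculescu (1987). For a bounded element $a$ of nonzero mean, invert the series $\sum_{j\ge0}\operatorname{tr}(a^j)t^j$ near the value $w=1$, and multiply the inverse by $w/(w-1)$. For free elements $a,b$ of nonzero mean, the resulting function for $ab$ is the product of those for $a$ and $b$.

Suppose first that $\mu,\nu$ have bounded support and $\mu$ has nonzero mean. For $w$ near $1$, the spine of a boundedly supported measure with nonzero mean is the local inverse just described. Since $ab$ and $b^{1/2}ab^{1/2}$ have the same moments, the identity holds for $w$ near $1$.

Let $(w_0,1)$ be the maximal such interval on which it holds, and suppose $w_0>0$. By continuity, $T_{\mu\boxtimes\nu}(w_0)$ and $T_\mu(w_0)$ have the same argument. By Lemma 1(b), both sides of the identity extend to a common half-disc at $w_0$. Boundary uniqueness then extends the identity past $w_0$, a contradiction.

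In general, choose bounded Borel functions $f_j$ and $h_j$ converging pointwise to the identity, with $f_j\ne0$, $h_j>0$ and $\int f_j\,d\mu\ne0$. The free operators $f_j(a)$ and $h_j(b)^{1/2}$ converge in measure to $a$ and $b^{1/2}$. Multiplication of affiliated operators is continuous in measure (Nelson, 1974), and convergence in measure implies weak convergence of spectral laws. Lemma 1(d) passes the identity to the limit. ∎

## C REALIZATION AND PROOF OF THE CLASSIFICATION

We use the standard characterization of Cauchy transforms, written in the variable $t=1/z$.

> **Cauchy criterion.** Suppose $M$ is holomorphic on $\mathbb C^+$, $tM(t)\in\mathbb C^+$, and $M(iy)\to1$ as $y\downarrow0$. Then $M(t)=\int(1-tx)^{-1}\mu(dx)$ for a probability measure $\mu$ on $\mathbb R$, and $\mu(\{0\})=\lim_{y\to\infty}M(iy)$.

Parametrize $(0,1)$ by $w=1/(1+e^\omega)$, with $\omega\in\mathbb R$.

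**Lemma 3 (Realization).** *Let $\gamma:\mathbb R\to\mathbb C$ be real-analytic. Assume that either $0<\operatorname{Im}\gamma<\pi$ everywhere or $\operatorname{Im}\gamma\equiv\pi$. Then there are an increasing bijection $\varphi$ of $\mathbb R$ and measures $\mu\in\mathcal P_*$, $\nu\in\mathcal P_+$ such that*

$$\log T_\mu(w)=\varphi^{-1}(\omega)+\gamma(\omega),\qquad \log T_\nu(w)=\varphi^{-1}(\omega)+i\pi .$$

*If $\operatorname{Im}\gamma\equiv\pi$, then $\mu\in\mathcal P_+$.*

### C.1 A slow change of variable

Extend $\gamma$ holomorphically to a neighborhood of $\mathbb R$. Choose $L_1\ge16$ and $L_{\ell+1}\ge2L_\ell$ so large that, for every $\ell\ge1$, the extension is defined and satisfies $|\gamma'|\le L_\ell/12$ on the closed $12\pi/L_\ell$-neighborhood of $[-\ell-2,\ell+2]$. On the strip $\Sigma=\{|\operatorname{Im}\xi|\le2\pi\}$ define

$$\varphi(\xi)=\sum_{j\ge1}\tanh(\xi/L_j).$$

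This restricts to an increasing bijection of $\mathbb R$.

For $z=x+iy$ with $|y|\le\pi/8$, we have $|\arg\cosh z|\le\pi/8$ and $|\cosh z|^{-2}\le2\min\{1,x^{-2}\}$. The first bound gives $\operatorname{Re}\varphi'>0$. Hence $\operatorname{Im}\varphi(\xi)$ has the sign of $\operatorname{Im}\xi$.

Now put $x=\operatorname{Re}\xi$, and let $\ell\ge1$ be least with $|x|<L_{\ell+1}$. Splitting the sums at $j=\ell$ gives

$$|\varphi(x)|\le\ell+2,\qquad|\varphi'(\xi)|\le\frac6{L_\ell},\qquad|\varphi(\xi)-\varphi(x)|\le\frac{12\pi}{L_\ell}<\pi.$$

Therefore $\Gamma=\gamma\circ\varphi$ is holomorphic on $\Sigma$, and

$$|\Gamma'|\le\tfrac12,\qquad|\operatorname{Im}\varphi|<\pi.\tag{4}$$

### C.2 Construction of the measures

For $0\le\operatorname{Im}\zeta\le\pi$, the map $\xi\mapsto\zeta-\Gamma(\xi)$ sends $\Sigma$ into itself, because

$$|\operatorname{Im}(\zeta-\Gamma(\xi))|\le|\operatorname{Im}\zeta-\operatorname{Im}\Gamma(\operatorname{Re}\xi)|+\tfrac12|\operatorname{Im}\xi|\le2\pi.$$

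It is a contraction. Thus the equation $\xi+\Gamma(\xi)=\zeta$ has a unique solution $\xi(\zeta)\in\Sigma$, which is continuous on the closed $\zeta$-strip and holomorphic inside.

By (4), $\operatorname{Im}\xi$ has the sign of $\operatorname{Im}\zeta-\operatorname{Im}\Gamma(\operatorname{Re}\xi)$. Put $\omega(\zeta)=\varphi(\xi(\zeta))$. Then $\operatorname{Im}\omega\in(-\pi,0]$ on the lower edge of the strip, and $\operatorname{Im}\omega\in[0,\pi)$ on the upper edge. The bounded harmonic function $\operatorname{Im}(\zeta-\omega)$ lies in $[0,\pi]$ on both edges, and hence throughout the strip.

Define

$$M(e^\zeta)=\frac1{1+e^{\omega(\zeta)}}.$$

For $t=e^\zeta\in\mathbb C^+$, the number $1/(tM(t))=1/t+e^{\omega-\zeta}$ has negative imaginary part. So $tM(t)\in\mathbb C^+$. As $\operatorname{Re}\zeta\to\pm\infty$, both $\operatorname{Re}\xi$ and $\operatorname{Re}\omega$ tend to $\pm\infty$. Hence $M\to1$ at zero and $M\to0$ at infinity. By the Cauchy criterion, $M=M_\mu$ for some $\mu\in\mathcal P_*$.

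For real $\xi$, the value of $M$ at $\exp(\xi+\Gamma(\xi))$ is the real number $1/(1+e^{\varphi(\xi)})$. There are two cases.

- If $0<\operatorname{Im}\gamma<\pi$, these points lie in $\mathbb C^+$, and Lemma 1(a) gives the formula for $T_\mu$.
- If $\operatorname{Im}\gamma\equiv\pi$, then $\operatorname{Im}\xi<0$ in the open strip, so $\operatorname{Im}M>0$ on $\mathbb C^+$. The spine is the negative axis, and the formula again follows. Lemma 1(c) with $n=1$ gives $\mu((-\infty,0))=0$.

The constant function $i\pi$ satisfies (4) with the same $\varphi$. Applying the construction to it produces $\nu$. This proves Lemma 3. ∎

### C.3 Proof of Theorem 1

Existence in (a) is Lemma 1(c). Uniqueness holds because a finite signed measure on $[0,1]$ is determined by its moments.

For (b), apply Lemma 3 with $\gamma(\omega)=i\pi(1-q(w))$.

For (c), the set $\{0\le q\le1\}$ is weak-* compact in $L^\infty(0,1)$, so its image under (2) is closed. Polynomials with values in $(0,1)$ are $L^1$-dense in this set, and (b) realizes each of them. ∎

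### C.4 Proof of Theorem 2

Since $s_\nu>0$, Lemma 2 gives $q_{\mu\boxtimes\nu}=q_\mu$. This proves invariance of the risk curve, and with it the implication from right to left.

Conversely, equal risk curves give $\arg T_\mu=\arg T_{\mu'}$ by Theorem 1(a). The function

$$\delta=\log T_\mu-\log T_{\mu'}$$

is therefore real. By Lemma 1(b), near each point of $(0,1)$ both logarithms extend holomorphically to the same half-disc. Schwarz reflection shows that $\delta$ is real-analytic.

Apply Lemma 3 to $\gamma=i\pi+\delta$, regarded as a function of $\omega$. It gives $\nu',\nu\in\mathcal P_+$ with

$$T_{\nu'}/T_\nu=e^\delta=T_\mu/T_{\mu'}.$$

By Lemma 2, $T_{\mu\boxtimes\nu}=T_{\mu'\boxtimes\nu'}$. Lemma 1(d) now yields $\mu\boxtimes\nu=\mu'\boxtimes\nu'$. ∎

### C.5 Proof of Corollary 1

Take $\nu\in\mathcal P_+$ with bounded support and mean one. Then $\mu\boxtimes\nu$ has bounded support, so $X_{\mu\boxtimes\nu}$ has an exponential moment. By freeness, $\mu\boxtimes\nu$ has mean $m$ and second moment $\int x^2d\mu+m^2\operatorname{Var}\nu$. Since $\mathbb E\,\mathsf E^2=2$,

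$$\operatorname{Var}X_{\mu\boxtimes\nu}=\operatorname{Var}X_\mu+2m^2\operatorname{Var}\nu.$$

Two-point laws $\nu$ attain every positive variance, which proves (a).

For (b), choose distinct boundedly supported $\nu,\nu'\in\mathcal P_+$ of mean one with the same first $K$ moments. By freeness, the first $K$ moments of $\mu\boxtimes\nu$ and $\mu\boxtimes\nu'$ agree. The two measures differ by Lemmas 2 and 1(d). Both properties pass to the corresponding exponential mixtures. ∎

## D PROOF OF THE RIGIDITY THEOREM

In this appendix $M(t)=\mathbb Ee^{tX}$, and tildes denote the corresponding objects for $Y$.

Call $X$ *arithmetic* if its support generates a discrete subgroup of $\mathbb R$. In that case, rescale it so that the subgroup is $\mathbb Z$ and set $\kappa(t)=e^t-1$. Otherwise set $\kappa(t)=t$.

The function $\log M$ has positive second derivative and tends to infinity at both ends of $\mathbb R$. Its minimizer $t_*$ is negative, and $\rho=M(t_*)\in(0,1)$. Define an increasing real-analytic diffeomorphism $\tau$ of $\mathbb R$ by

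$$M(\tau(u))=\rho e^{u^2/2},$$

and put $P=\kappa\circ\tau$.

### D.1 What the asymptotic expansion determines

For $f$ holomorphic near $t_*$ and small $\delta>0$, the saddle-point method gives

$$\frac1{2\pi i}\int_{t_*-i\delta}^{t_*+i\delta}M(t)^nf(t)\,dt\sim\frac{\rho^n}{\sqrt{2\pi n}}\sum_{k\ge0}\frac{c_k[f]}{n^k}.\tag{5}$$

Here $c_k[f]$ is $(-1)^k(2k-1)!!$ times the coefficient of $u^{2k}$ in $f(\tau(u))\tau'(u)$. The expansion is uniform over bounded families of functions $f$ on a fixed neighborhood of $t_*$. We show that $\mathcal R_n$ has this expansion for a suitable $f=f_n$.

**Cramér case.** Cramér's condition passes to the law tilted by $e^{t_*X}$. Indeed, $|\mathbb Ee^{iy_jX}|\to1$ means that $e^{iy_j(X-X')}\to1$ in probability for an independent copy $X'$, and this is preserved by an equivalent change of measure. Hence $\sup_{|y|\ge\delta}|M(t_*+iy)|=\rho_1<\rho$.

Let $Z$ be an independent standard normal variable, and put $\eta=e^{-\sqrt n}$ and $\sigma=\eta/n$. Up to an error $2e^{-n^2/2}$, the risk $\mathcal R_n$ lies between the two numbers

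$$\mathbb P(S_n+\sigma Z<\pm\eta)=-\frac1{2\pi i}\int_{\operatorname{Re}t=t_*}M(t)^ne^{\sigma^2t^2/2\mp\eta t}\,\frac{dt}t.$$

The range $|\operatorname{Im}t|\ge\delta$ contributes $O(\rho_1^n\log(1/\sigma))$. On the remaining segment, the smoothing factor is $1+O(\eta)$. So (5) applies with $f_n(t)=-1/t$.

**Lattice case.** Let $X\in a+d\mathbb Z$ with $d$ maximal, and let $-\beta_n\in[-d,0)$ be the largest negative point of $na+d\mathbb Z$. Lattice inversion and a geometric sum give

$$\mathcal R_n=\frac1{2\pi i}\int_{t_*-i\pi/d}^{t_*+i\pi/d}M(t)^nf_n(t)\,dt,\qquad f_n(t)=\frac{d\,e^{t\beta_n}}{1-e^{td}}.$$

On this segment $|M|<\rho$ away from $t_*$, so (5) applies. If $a/d$ is irrational, $\beta_n$ is equidistributed in $(0,d)$. If $X$ is arithmetic, $\beta_n$ cycles through $1,\dots,d$.

In all cases, direct averaging gives

$$\lim_{N\to\infty}\frac1N\sum_{n\le N}f_n=-\kappa'/\kappa\quad\text{uniformly near }t_*.\tag{6}$$

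**Comparison of the two expansions.** Assume the hypothesis of Theorem 3(a). The leading coefficients $c_0[f_n]$ lie between positive constants, so $\rho=\tilde\rho$.

Suppose that the coefficients of order below $k$ agree for all $n$. Then $c_k[f_n]-\tilde c_k[\tilde f_n]\to0$. This difference is a continuous function of the lattice phases $\beta_n,\tilde\beta_n$, where these are present. For fixed $n\ge1$, simultaneous recurrence gives $n_j\to\infty$ along which the periodic phases repeat exactly and the irrational phases converge to their values at $n$. The latter values are interior points of the phase intervals, so no discontinuity intervenes. Thus the difference vanishes for every $n$.

By induction, all coefficients agree. By (6), the even Taylor coefficients of $P'/P$ and $\tilde P'/\tilde P$ agree. Hence $P/\tilde P$ is even near zero, and analyticity gives

$$P(u)\tilde P(-u)=P(-u)\tilde P(u),\qquad u\in\mathbb R.\tag{7}$$

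We will show that $\rho=\tilde\rho$ and (7) force the laws to be rescalings. This proves (b) as well as (a). Under Cramér's condition the coefficients do not depend on $n$, so two laws that are not rescalings must differ in $\rho$ or in some first coefficient $c_k$. Either difference gives the conclusion of (b).

### D.2 Simultaneous continuation

Write $M=F\circ\kappa$. Then $F$ is holomorphic on $\mathcal D=\kappa(\mathbb C)$, which is $\mathbb C$ or $\mathbb C\setminus\{-1\}$. We have $F(0)=1$ and $F'(0)=\mathbb EX>0$. On the interval $I=\kappa(\mathbb R)$, the function $F$ decreases from infinity to $\rho$ and then increases to infinity.

An *inverse germ* at $w$ is a germ of a holomorphic right inverse of $F$ or of $\tilde F$. For each of these two functions, an inverse germ is determined by its value. Equality and inequality of germs are preserved by simultaneous analytic continuation.

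Gross's star theorem (Nevanlinna, 1970) states that an inverse germ of a nonconstant entire function continues analytically along almost every ray from its base point. Lifting through $\kappa$ gives the same conclusion for $F$ and $\tilde F$.

**Lemma 4 (Transport).** *Suppose a finite tuple of inverse germs continues along a path in an open set $O$. Take finitely many further inverse germs at the initial point. Then all the germs continue together along some path in $O$ that ends arbitrarily near the original endpoint, and the first tuple arrives at the same function elements as before.*

*Proof.* Represent the given continuation by a finite chain of overlapping discs in $O$, the last being an arbitrarily small disc about the endpoint. From a point of one disc, the directions of segments that reach its overlap with the next disc form a set of positive measure. By Gross's theorem, all the additional germs continue along one of these segments. The segment stays in the current disc by convexity. Repeat along the chain. ∎

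Put $u(w)=\sqrt{2\log(w/\rho)}$ near $w=1$. A *state* is any simultaneous continuation of the four inverse germs

$$(\zeta_1,\zeta_2,\xi_1,\xi_2)=\big(P(u),P(-u),\tilde P(u),\tilde P(-u)\big).$$

By (7), every state satisfies

$$\zeta_1\xi_2=\zeta_2\xi_1,\qquad\zeta_1\ne\zeta_2,\qquad\xi_1\ne\xi_2.\tag{8}$$

Let $p,\tilde p$ be the initial germs $\zeta_1,\xi_1$. Both vanish at $w=1$. Fix a disc $D=\{|w-1|<\epsilon\}$ on whose closure they are holomorphic.

### D.3 The branches through zero occur together

**Lemma 5.** *For a state based at a point of $D$, we have $\zeta_1=p$ if and only if $\xi_1=\tilde p$.*

*Proof.* By symmetry, it suffices to rule out $\zeta_1=p$ with $\xi_1\ne\tilde p$. These relations persist under continuation within $D$.

The sets $p(D)$ and $\tilde p(D)$ are neighborhoods of zero, and the other inverse germs over $D$ take values outside them. Therefore $|\zeta_2|,|\xi_1|\ge c>0$, while $|\zeta_1|\le C|w-1|$. By (8), every continuation of the state within $D$ satisfies $|\xi_2|\,|w-1|\ge c^2/C$.

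Let $V$ be the component of $\tilde F^{-1}(D)$ containing the value of $\xi_2$. Any noncritical point of $V$ can be reached by a path in $V$ that avoids critical points, and $\xi_2$ continues along the image of that path. Lemma 4 with $O=D$, followed by continuity, gives

$$|\xi|\,|\tilde F(\xi)-1|\ge c^2/C\qquad\text{for all }\xi\in V.\tag{9}$$

In particular, $V$ contains no solution of $\tilde F=1$. But every point of $\tilde I\cap\tilde F^{-1}(D)$ is joined to such a solution inside that set, along its monotone branch. Hence $V$ misses $\tilde I$, and so $V\subset\mathbb C\setminus[-1,\infty)$.

The function $H=\log(\epsilon/|\tilde F-1|)$ is positive and harmonic on $V$. It tends to zero at all boundary points of $V$ in $\tilde{\mathcal D}$, and (9) gives $H\le\log|\xi|+C'$. With $z=-1-\xi$ and principal powers, the function

$$B=\operatorname{Re}\big(z^{1/4}+z^{-1/4}\big)\ge2^{-1/2}\big(|z|^{1/4}+|z|^{-1/4}\big)$$

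is harmonic on $V$. For each $\lambda>0$, the upper limit of $H-\lambda B$ is nonpositive at every boundary point of $V$ in the sphere, including $-1$ and $\infty$. The maximum principle gives $H\le\lambda B$. Letting $\lambda\to0$ contradicts $H>0$. ∎

### D.4 The correspondence is a conformal isomorphism

Let $\mathcal C$ be the component containing $(0,0)$ of the complex curve

$$\{(\zeta,\xi)\in\mathcal D\times\tilde{\mathcal D}:F(\zeta)=\tilde F(\xi),\ F'(\zeta)\tilde F'(\xi)\ne0\}.$$

Its points are exactly the continuations of the pair $(p,\tilde p)$. By Lemma 4, any such pair can be completed to a state at a nearby base point. So Lemma 5 holds on $\mathcal C$: over $D$, the first germ is $p$ if and only if the second is $\tilde p$.

Suppose $(\zeta,\xi)$ and $(\zeta,\xi')$ both lie in $\mathcal C$. Continue their common first germ back to $p$, carrying the other two germs by Lemma 4. Both arrive at $\tilde p$, so $\xi=\xi'$. Thus $\mathcal C$ is the graph of a nonconstant holomorphic map $h$ on a domain $\Omega\subset\mathcal D$, with $\tilde F\circ h=F$.

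We now extend $h$ to all of $\mathcal D$. Let $\zeta_0\in\mathcal D\cap\partial\Omega$.

**Removable points.** Suppose $h$ has a cluster value $\xi_0\in\tilde{\mathcal D}$ at $\zeta_0$. In local coordinates at $(\zeta_0,\xi_0)$, the equation $F=\tilde F$ reads $z_1^i=z_2^j$. Each of its finitely many punctured branches is connected, contains no critical point, and projects onto a punctured neighborhood of $\zeta_0$. The curve $\mathcal C$ meets one of these branches and hence contains it. So $h$ has a removable singularity at $\zeta_0$, with value $\xi_0$. Add all such points to $\Omega$.

**No other boundary points exist.** At a remaining boundary point $\zeta_0$, the map $h$ leaves every compact subset of $\tilde{\mathcal D}$. Put $J(\xi)=\xi$ if $\tilde{\mathcal D}=\mathbb C$, and $J(\xi)=\xi+1/(1+\xi)$ otherwise. Near $\zeta_0$, the function $1/J(h)$, extended by zero outside $\Omega$, is continuous and is holomorphic off its zero set. By Radó's theorem (Rudin, 1987, Chapter 12), every such function is holomorphic. Its zeros are therefore isolated, so $\Omega$ contains a punctured disc about $\zeta_0$.

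It follows that $h$ converges at $\zeta_0$ to a puncture of $\tilde{\mathcal D}$, either $\infty$ or $-1$. By the open mapping theorem, it covers a punctured neighborhood of that point. There $\tilde F$ is unbounded, since it diverges at both ends of $\tilde I$. This contradicts the boundedness of $\tilde F\circ h=F$ near $\zeta_0$.

Hence $h$ extends to a holomorphic map $\mathcal D\to\tilde{\mathcal D}$. Exchanging $X$ and $Y$ gives a holomorphic map in the other direction. It is inverse to $h$ near zero, and hence everywhere. So $h$ is biholomorphic, with $h(0)=0$ and $h'(0)=\mathbb EX/\mathbb EY>0$.

The plane and the punctured plane are not biholomorphic, so two cases remain.

- If both domains are $\mathbb C$, then $h(\zeta)=c\zeta$ with $c>0$. This gives $\tilde M(ct)=M(t)$.
- If both are $\mathbb C\setminus\{-1\}$, the only automorphisms fixing zero are $\zeta$ and $-\zeta/(1+\zeta)$. The sign of $h'(0)$ excludes the second, so $\tilde M=M$ for the rescaled variables.

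In both cases the laws are rescalings of each other. This proves Theorem 3. ∎

## E PROOF OF THE GAUSSIAN-RISK CONSTRUCTION

Put $\psi(t)=mt+t^2/2$ and $s(t)=te^{-k\psi(t)}$. For $t=x+iy\in\mathbb C^+$, a branch of $\arg s(t)$ is

$$v(t)=\arg t-ky(m+x).$$

For fixed $y$ we have $\partial_xv<0$, and $v$ decreases from $+\infty$ to $-\infty$. Hence $\Omega=\{t\in\mathbb C^+:0<v<\pi\}$ is a domain between two continuous graphs, and $s'\ne0$ on it.

We have $\arg t\le y/x$ for $x>0$, and $\arg t\ge\pi-y/|x|$ for $x<0$. These bounds show that $|x|\le m+1$ on $\Omega$. Consequently $|s(t)|\to\infty$ and $e^{\psi(t)}\to0$ as $t\to\infty$ in $\Omega$. At the finite boundary points of $\Omega$, the value of $s$ is real. So $s:\Omega\to\mathbb C^+$ is a proper local homeomorphism, and therefore a conformal bijection.

A small upper half-disc about zero lies in $\Omega$. The inverse map thus extends holomorphically to $s=0$ with real coefficients, and $t(s)=s+kms^2+O(s^3)$.

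Define $N(s)=e^{\psi(t(s))}$. An argument of $sN(s)$ is

$$\arg t-(k-1)\operatorname{Im}\psi(t)=\tfrac1k\arg t+\big(1-\tfrac1k\big)v(t)\in(0,\pi).$$

Also $N(0)=1$ and $N\to0$ at infinity. The Cauchy criterion gives $N=M_\mu$ with $\mu\in\mathcal P_*$. Since $N$ is holomorphic at zero with real coefficients, $\mu$ has bounded support. So $Y=X_\mu$ has an exponential moment, and its MGF near zero is $N$. The expansion

$$\log N(s)=ms+\tfrac12(1+2km^2)s^2+O(s^3)$$

gives the stated mean and variance.

On $\Omega$ we have $k|\operatorname{Im}\psi|=|\arg t-v|<\pi$. Hence $N$ is real exactly when $t=-m+iy$ with $y>0$. At such a point, $N=e^{-(m^2+y^2)/2}$ and $\arg s=\arg t$. By Lemma 1,

$$q_\mu\big(e^{-(m^2+y^2)/2}\big)=\frac1\pi\arctan\frac ym.$$

For $w\ge e^{-m^2/2}$ the spine is real, and continuity forces $q_\mu(w)=0$. Integrating (2) by parts gives

$$\mathcal R_n(Y)=\frac1\pi\int_0^\infty e^{-n(m^2+y^2)/2}\,\frac{m\,dy}{m^2+y^2}=\Phi(-m\sqrt n).$$

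The last equality is Craig's formula for the normal tail. To verify it, treat $n$ as a real variable. Both sides vanish as $n\to\infty$, and both have derivative $-me^{-nm^2/2}/(2\sqrt{2\pi n})$. This proves Proposition 1. ∎
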